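# On the interpolation error of α-stable CARMA processes between low-frequency observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric $\alpha$-stable CARMA$(p,q)$ process with known parameters is observed on a grid of fixed width. We ask how heavy the tails of the error must be when the process is interpolated between two observations. Every linear method has an $\alpha$-stable error, and for $p=1$ no method has a larger tail index. We prove that for every $p\ge2$ nonlinear methods gain moments. If $q<p/2$, the optimal tail is of exact order $x^{-(\lfloor p/2\rfloor+1)\alpha}$, and a spline with free knots attains it uniformly in time. For larger $q$ there is a second barrier, which equals $1+(2(p-q)-1)\alpha$ when $\alpha\ge1/3$. The smaller of the two indices is always optimal up to $\alpha/2$. It is exactly optimal if $p\le3$, if $p$ is odd and $\alpha\ge1/2$, or if $p$ is large for given $\alpha$ and $p-q$. In particular, for $\alpha>1$ and $p\geq 2$ these infinite variance processes can be interpolated with finite mean square error. The positive results assume that the autoregressive zeros are real or have small imaginary parts.

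*AMS Subject Classification:* Primary 60G25, 60G52; Secondary 62M20, 41A15

*Keywords:* CARMA process, divided difference, free-knot spline, interpolation, stable Lévy process, tail index

## 1 Introduction

Continuous-time ARMA (CARMA) processes driven by stable Lévy processes are models for data with large spikes, such as electricity prices (García et al., 2011). They are usually observed only on a grid $\Delta\mathbb Z$. Fasen-Hartmann and Mayer (2020) showed that the Whittle function of the sampled process converges to an integral over $s\in[0,\Delta]$ with respect to a stable subordinator. The variable $s$ can be read as the position of a large jump inside its sampling interval. For Ornstein–Uhlenbeck processes it enters only through a scalar factor, and the Whittle estimator is consistent. For higher orders it changes the shape of the subsequent observations, and consistency fails in general.

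Thus, for $p\ge2$, the observations remember when a large jump happened. We ask whether this can be put to use: *how well can the process be reconstructed between the observations?* As the grid is fixed and the tails are heavy, we measure accuracy by the tail index of the error.

The classical predictors and filters for infinite variance models are linear and minimise the scale of the error; see Cline and Brockwell (1985) and Sornette and Ide (2001). They cannot change its tail index. The work closest to ours is Amini et al. (2013), who proved that the Bayesian interpolator of a symmetric stable CAR(1) process is linear. Recovery of the driving noise of a CARMA process is studied for $\Delta\to0$ by Brockwell and Schlemm (2013). Also for a shrinking grid, Bevilacqua and Araya (2026, Proposition 8) give a Poisson-driven process with all moments finite for which nonlinear interpolation has a faster rate than kriging. Finally, stable vectors can have almost surely finite conditional moments of order above $\alpha$ (Samorodnitsky and Taqqu, 1994, Chapter 5; Fries, 2022). This is weaker than a finite unconditional moment of the error. We know of no earlier result on the optimal tail of the interpolation error for $p\ge2$.

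We find two obstructions. The first consists of $\lfloor p/2\rfloor+1$ large jumps in one sampling interval. Their sizes and times are more than $p$ unknowns, whereas the state has only $p$ coordinates. This limits the index to $(\lfloor p/2\rfloor+1)\alpha$. The second consists of fewer jumps which lie very close to the time of interest. It gives a limit that depends only on $\alpha$ and $p-q$. Our main results, Theorems 4.2 and 4.4, show that these obstructions determine the optimal index exactly for a large range of models, and up to $\alpha/2$ for the rest.

Several ideas come from other areas. Recovering finitely many impulses from samples is the subject of Vetterli et al. (2002). Bounding a reconstruction error by the error of the best sparse approximation follows Cohen et al. (2009). The amplification $\delta^{-(2k-1)}$ for $k$ impulses at distance $\delta$ is known from super-resolution; see Batenkov et al. (2021). That $k$ large jumps have tail index $k\alpha$ is an instance of hidden regular variation (Lindskog et al., 2014). Our main new tool is Proposition 4.1, a stability inequality that needs no separation of the knots and can be integrated against the law of the jumps.

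Section 2 introduces the model. Section 3 proves the lower bounds, and Section 4 constructs the interpolators and gives examples. Section 5 states what remains open. Three auxiliary results are proved in the Appendix.

### Notation

The letter $C$ denotes a positive constant that depends only on the model and on $\Delta$, and in Section 3 also on the time $t$. It may change from line to line. We write $\mathrm D$ for differentiation and $\log^+x=\max\{0,\log x\}$. For distinct points $z_1,\dots,z_n$, the divided difference is
$$[z_1,\dots,z_n]f=\sum_{i=1}^n\frac{f(z_i)}{\prod_{j\ne i}(z_i-z_j)}.$$
We also regard $[z_1,\dots,z_n]$ as a signed measure. Up to a factor, it is the only measure on these points that annihilates the polynomials of degree less than $n-1$.

## 2 Sampled symmetric α-stable CARMA processes

Let $L$ be a two-sided symmetric $\alpha$-stable Lévy process with $0<\alpha<2$. Its Lévy measure is a positive multiple of $|x|^{-1-\alpha}dx$. Let
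$$a(z)=z^p+a_1z^{p-1}+\dots+a_p,\qquad c(z)=c_0z^q+\dots+c_q,\qquad c_0\ne0,\quad q<p,$$
be real polynomials. Let $A$ be the companion matrix with ones on the superdiagonal and last row $(-a_p,\dots,-a_1)$. Put $c=(c_q,\dots,c_0,0,\dots,0)^\top\in\mathbb R^p$, and let $e_p$ be the $p$-th unit vector. The state process and the CARMA$(p,q)$ process are
$$X_t=\int_{(-\infty,t]}e^{A(t-s)}e_p\,dL_s,\qquad Y_t=c^\top X_t=\int_{\mathbb R} g(t-s)\,dL_s,$$
where $g(u)=c^\top e^{Au}e_p\mathbf 1_{[0,\infty)}(u)$. We take càdlàg versions, fix $\Delta>0$ and work under the following conditions.

**Assumption A.**

- (A1) The zeros of $a$ have negative real parts.
- (A2) The polynomials $a$ and $c$ have no common zero.
- (A3) Every zero $\lambda$ of $a$ satisfies $p(p-1)\Delta|\Im\lambda|<\pi$.

Condition (A3) strengthens the usual condition against aliasing. It holds for every $\Delta$ if the zeros are real, and multiple zeros are allowed. Section 3 uses only (A1).

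Throughout, we put
$$m=\lfloor p/2\rfloor,\qquad r=p-q-1,\qquad \psi(s)=e^{-As}e_p.$$
Then $g(u)=c_0u^r/r!+O(u^{r+1})$ as $u\downarrow0$. Since $e_p,Ae_p,\dots,A^{p-1}e_p$ span $\mathbb R^p$, the components of $\psi$ form a basis of the solutions of $a(-\mathrm D)f=0$.

**Definition 2.1.** An *interpolator* is a real random variable $\widehat Y_t$ that is measurable with respect to $(Y_{k\Delta})_{k\in\mathbb Z}$. It is *linear* if it is a limit in probability of finite linear combinations of the observations. For $t\in(0,\Delta)$, the *optimal index* is
$$\kappa(t)=\sup\{\beta>0:\ \mathbb E|\widehat Y_t-Y_t|^\beta<\infty\text{ for some interpolator }\widehat Y_t\}.$$

For integers $n\ge r+2$ define
$$\varphi(n)=\frac{n(1+(n-1)\alpha)}{2(n-1-r)}=\frac12\Big(1+(n+r)\alpha+\frac{(r+1)(1+r\alpha)}{n-1-r}\Big),$$
and set
$$\kappa_*=\min\{\varphi(n):n\ge r+2,\ n\text{ even}\},\qquad \overline\kappa=\min\{(m+1)\alpha,\ \kappa_*\}.$$
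The two expressions for $\varphi$ show that
$$\varphi(n)>n\alpha/2\qquad\text{and}\qquad\varphi(n+1)\le\varphi(n)+\alpha/2.\tag{2.1}$$
With $j=n-2r-2$ we also have
$$2(n-1-r)\big(\varphi(n)-1-(2r+1)\alpha\big)=j\big((j+1)\alpha-1\big).$$
Consequently,
$$\kappa_*=1+(2r+1)\alpha\ \text{ if }\alpha\ge\tfrac13,\qquad\qquad \kappa_*=\min_{n\ge r+2}\varphi(n)\ \text{ if }\alpha\ge\tfrac12.\tag{2.2}$$

## 3 Lower bounds for arbitrary interpolators

**Theorem 3.1.** *Let $p\geq1$ and $t\in(0,\Delta)$. There is a constant $C$ such that, for all interpolators, all $n\in\mathbb N$ and all $x\ge1$,*
$$\mathbb P\Big(\max_{0\le j<n}|\widehat Y_{t+j\Delta}-Y_{t+j\Delta}|\le x\Big)\le\big(1-C^{-1}x^{-\overline\kappa}\big)^n.$$
*In particular, $\mathbb P(|\widehat Y_t-Y_t|>x)\ge C^{-1}x^{-\overline\kappa}$ and $\mathbb E|\widehat Y_t-Y_t|^{\overline\kappa}=\infty$.*

*Proof.* **Step 1: Reduction to one interval.** Put
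$$Z=\int_{(0,\Delta]}\psi(s)\,dL_s,\qquad H=\int_{(0,\Delta]}g(t-s)\,dL_s.$$
We will show that, for all Borel functions $f$ and all $x\ge1$,
$$\mathbb P(|H-f(Z)|>x)\ge C^{-1}x^{-\overline\kappa}.\tag{3.1}$$

To see that this suffices, let $(Z_j,H_j)$, $j\in\mathbb Z$, be the iid copies of $(Z,H)$ obtained by shifting $L$ by $j\Delta$. Then
$$X_{j\Delta}=\sum_{i<j}e^{A(j-i)\Delta}Z_i,\qquad Y_{t+j\Delta}=c^\top e^{At}X_{j\Delta}+H_j.$$
Given $(Z_j)_{j\in\mathbb Z}$, the interpolators are constant and the $H_j$ are independent. The probability in the theorem is therefore at most $(\mathbb EQ(Z))^n$, where
$$Q(z)=\sup_{b\in\mathbb Q}\mathbb P(|H-b|\le2x\mid Z=z).$$
Applying (3.1) to measurable near-maximisers $b=f(z)$ gives $\mathbb EQ(Z)\le1-C^{-1}(2x)^{-\overline\kappa}$, as required.

By monotonicity it is enough to prove (3.1) for large $x$. By (2.1), we are in one of two cases.

- (a) $\overline\kappa=(m+1)\alpha$. We put $k=m+1$ and $l=p$.
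- (b) $\overline\kappa=\varphi(2k)$ for some $k$ with $r+2\le2k\le p$. We put $l=2k-1$.

In both cases $l\le2k-1$. After an invertible linear transformation of $Z$, the components of $\psi$ satisfy $\psi_j(s)=(s-t)^j+O(|s-t|^p)$ for $0\le j<p$.

**Step 2: Two families of jump configurations.** For $\zeta=(y_i,w_i)_{i\le k}\in\mathbb R^{2k}$ and $\delta>0$ define
$$F_\delta(\zeta)=\Big(\sum_iw_i\delta^{-j}\psi_j(t+\delta y_i)\Big)_{0\le j<l},\qquad G_\delta(\zeta)=\sum_iw_i\delta^{-r}g(-\delta y_i).$$
As $\delta\to0$, the map $F_\delta$ converges locally in $C^1$ to $F_0(\zeta)=(\sum_iw_iy_i^j)_{j<l}$.

Fix $z_1<0<z_2<\dots<z_{2k}$, and let $\omega_i$ be the weights of $[z_1,\dots,z_{2k}]$. Put
$$\zeta^1=(z_i,\omega_i)_{i\le k},\qquad\zeta^2=(z_i,-\omega_i)_{i>k}.$$
Then $F_0(\zeta^1)=F_0(\zeta^2)$. The derivative of $F_0$ has rank $l$ at both points, since a polynomial of degree less than $2k$ with $k$ double zeros vanishes.

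Near each of the two points, complete $F_\delta$ by $2k-l$ fixed linear coordinates to a local diffeomorphism. The inverse function theorem applies uniformly in small $\delta$. We obtain small disjoint balls $U_1,U_2$ around $\zeta^1,\zeta^2$, a ball $B\subset\mathbb R^l$ and constants $b_0,\delta_0>0$ such that the following holds for $\delta\le\delta_0$:

- For $e=1,2$, the image under $F_\delta$ of Lebesgue measure on $U_e$ dominates $b_0$ times Lebesgue measure on $B$.
- We have $|G_\delta|\ge b_0$ on $U_1$ and $G_\delta=0$ on $U_2$.

The second property holds because exactly one $y_i$ is negative on $U_1$ and none is on $U_2$. We also arrange that, on both balls, the $y_i$ keep their order, $t+\delta y_i\in(0,\Delta)$, and the $w_i$ are bounded away from zero.

**Step 3: The two families cannot be distinguished.** Let $(Z^\circ,H^\circ)$ be the part of $(Z,H)$ that comes from the jumps of modulus at most one. It is independent of the larger jumps. The components of $\psi$ are linearly independent, so the characteristic function of $Z^\circ$ at $b$ is at most $C\exp(-|b|^\alpha/C)$. Hence $Z^\circ$ has a density. By continuity of translations in $L^1$, a sufficiently small shift of $Z^\circ$ changes all probabilities by at most $1/8$.

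Let $u$ be large. Consider the event that $L$ has exactly $k$ jumps of modulus larger than one in $(0,\Delta]$, with times $t+\delta y_i$ and sizes $uw_i$ for some $\zeta\in U_1\cup U_2$. On this event, $\zeta$ has a subprobability density of at least $C^{-1}(\delta u^{-\alpha})^k$, and
$$Z=Z^\circ+\Phi F_\delta(\zeta)+\eta(\zeta),\qquad H=H^\circ+u\delta^rG_\delta(\zeta).$$
Here $\Phi z=(uz_0,u\delta z_1,\dots,u\delta^{l-1}z_{l-1},0,\dots,0)^\top$, and $\eta$ contains the remaining $p-l$ coordinates.

In case (a), $\eta=0$ and we take $\delta=\delta_0$. In case (b), $|\eta|\le Cu\delta^{2k-1}$. There we choose $\delta$ so that $u\delta^{2k-1}$ equals a constant small enough for the shift bound to apply.

Put $\tau=b_0u\delta^r$. In both cases $\tau\to\infty$ as $u\to\infty$, so we may assume $\mathbb P(|H^\circ|\ge\tau/4)\le1/8$. Let
$$\Pi(z)=\mathbb P(|f(Z^\circ+\Phi z)|\le\tau/2).$$
Given $\zeta$, the probability that $|H-f(Z)|>\tau/4$ is at least $(\Pi(F_\delta(\zeta))-\frac14)^+$ on $U_1$, and at least $(\frac34-\Pi(F_\delta(\zeta)))^+$ on $U_2$. By Step 2,
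$$\mathbb P\big(|H-f(Z)|>\tfrac\tau4\big)\ge\frac{(\delta u^{-\alpha})^k}{C}\int_B\Big[\big(\Pi(z)-\tfrac14\big)^++\big(\tfrac34-\Pi(z)\big)^+\Big]dz.$$
The integrand is at least $1/2$.

In case (a), $\tau$ is proportional to $u$, and the bound is of order $\tau^{-(m+1)\alpha}$. In case (b), $\tau$ is proportional to $\delta^{-(2k-1-r)}$, and the bound is of order $\delta^{k(1+(2k-1)\alpha)}$, that is, of order $\tau^{-\varphi(2k)}$. This proves (3.1). ∎

**Corollary 3.2.** *Let $t\in(0,\Delta)$. The error of every linear interpolator is non-degenerate and $\alpha$-stable. If $p=1$, then $\kappa(t)=\alpha$.*

*Proof.* A linear error is symmetric $\alpha$-stable, and it is not zero by Theorem 3.1. For $p=1$ we have $\overline\kappa=\alpha$, while $\widehat Y_t=0$ shows that $\kappa(t)\ge\alpha$. ∎

## 4 Nonlinear interpolation of symmetric α-stable CARMA processes

From now on $p\ge2$. Put $k_0=p(p+1)+2$, $T=k_0\Delta$ and $T_1=2T+p$. Our interpolators use only the observations in $[-T,T]$. We write
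$$\|y\|_\Delta=\max_{|k|\le k_0}|y(k\Delta)|.$$
A *spline with $n$ knots* is a function
$$y(u)=c^\top e^{Au}\xi+\sum_{i=1}^nw_ig(u-s_i),\qquad u\in[-T,T],\tag{4.1}$$
with $\xi\in\mathbb R^p$, weights $w_i\in\mathbb R$ and knots $s_i\in(-T,T]$, which need not be distinct.

For $\theta\in\{0,1\}$, define the non-decreasing function $\gamma_\theta$ by
$$\gamma_\theta(n)=0\quad(n\le r+1),\qquad\gamma_\theta(n)=\frac{n-1-r}{\theta+(n-1)\alpha}\quad(n\ge r+2).$$

The next result says that a spline which is small on the grid can be large at $t$ only if it has many heavy knots near $t$.

**Proposition 4.1.** *Let $\theta\in\{0,1\}$, $t\in[0,\Delta]$ and $\varepsilon>0$. Let $y$ be a spline with at most $p$ knots and $\|y\|_\Delta\le\varepsilon$. With the convention $0\cdot\infty=0$, put*
$$N(v)=\#\Big\{i:\ \alpha\log^+\frac{|w_i|}{\varepsilon}+\theta\log\frac{T_1}{|s_i-t|}>v\Big\}.$$
*Then, with $C$ independent of $y$, $\varepsilon$ and $t$,*
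$$|y(t)|\le C\varepsilon\exp\Big(\int_0^\infty\gamma_\theta(N(v))\,dv\Big).$$

*Proof.* Since $g$ is right-continuous, moving a knot at $t$ slightly to the left changes $y$ arbitrarily little at $t$ and on the grid. It does not increase $N$. Hence we may assume that no knot equals $t$.

Let $h(s)=g(t-s)$. Lemma A.1 provides a subset $I$ of the knots such that $\nu=\sum_{i\in I}w_i\delta_{s_i}$ satisfies
$$\Big|y(t)-\int h\,d\nu\Big|\le C\varepsilon,\qquad\Big|\int s^j\,\nu(ds)\Big|\le C\varepsilon\quad(0\le j<p).$$
Add masses of modulus at most $C\varepsilon$ at the *auxiliary points* $T+1,\dots,T+p$, so that the resulting measure $\tilde\nu$ annihilates the polynomials of degree less than $p$. This does not change the integral of $h$.

By Lemma A.2(i), $\tilde\nu$ is a sum of at most $2p$ measures $\beta[z_1,\dots,z_{p+1}]$ whose masses are bounded in modulus by those of $\tilde\nu$. It suffices to bound the integral of $h$ against one of them. Since there are at most $p$ knots, at least one $z_i$ is auxiliary.

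Order the points so that $d_i=|z_i-t|/T_1\in(0,1]$ is non-decreasing. As $|z_i-z_j|\le2T_1\max\{d_i,d_j\}$, the mass at $z_i$ has modulus at least $(2T_1)^{-p}|\beta|d_i^{1-i}\prod_{j>i}d_j^{-1}$. Define
$$u_i=\frac{|\beta|}{C_1\varepsilon}\,d_i^{1-i}\prod_{j>i}d_j^{-1}.$$
If the constant $C_1$ is large enough, then $u_i\le1$ for auxiliary $z_i$. For every other $z_i$ there is a knot at $z_i$ whose weight has modulus at least $\varepsilon u_i$. Furthermore,
$$u_i/u_{i+1}=(d_{i+1}/d_i)^{i-1}\ge1,$$
so $u_1=u_2$ and $u_{p+1}\le1$. Lemma A.2(ii) gives
$$|\beta[z_1,\dots,z_{p+1}]h|\le C\varepsilon\,u_{r+1}d_{r+1}^{\,r}.\tag{4.2}$$

Put $\ell_1=0$ and $\ell_n=(\log^+u_n-\log^+u_{n+1})/(n-1)$ for $2\le n\le p$. Then $0\le\ell_n\le\log(d_{n+1}/d_n)$, and therefore
$$\log^+u_i=\sum_{n=i}^p(n-1)\ell_n,\qquad\log\frac1{d_i}\ge\sum_{n=i}^p\ell_n.\tag{4.3}$$

Let $V_i=\sum_{n=i}^p(\theta+(n-1)\alpha)\ell_n$ and $V_{p+1}=0$. If $V_i>0$, then $u_i>1$, so $z_i$ is not auxiliary. By (4.3), a knot at $z_i$ is then counted by $N(v)$ for all $v<V_i$. Thus $N(v)\ge n$ for $V_{n+1}\le v<V_n$. Using (4.3) once more,
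$$\log(u_{r+1}d_{r+1}^{\,r})\le\sum_{n=r+1}^p(n-1-r)\ell_n=\sum_{n=1}^p\gamma_\theta(n)(V_n-V_{n+1})\le\int_0^\infty\gamma_\theta(N(v))\,dv.$$
Together with (4.2), this proves the claim. ∎

### 4.1 Interpolation by splines with free knots

Let $\widehat y$ be a spline with $m$ knots, chosen as a measurable function of the observations, such that
$$\|\widehat y-Y\|_\Delta\le1+\inf\{\|y-Y\|_\Delta:\ y\text{ is a spline with }m\text{ knots}\}.$$
Such a choice exists because, by right-continuity of $g$, splines with rational parameters give the same infimum. The construction uses neither $\alpha$ nor the scale of $L$.

**Theorem 4.2.** *Let $p\ge2$ and $q<p/2$. Then, for all $x>0$,*
$$\mathbb P\Big(\sup_{0\le t\le\Delta}|\widehat y(t)-Y_t|>x\Big)\le Cx^{-(\lfloor p/2\rfloor+1)\alpha}.$$
*At every $t\in(0,\Delta)$, the error of every interpolator has a tail of at least this order.*

*Proof.* The last statement follows from Theorem 3.1, because $\overline\kappa\le(m+1)\alpha$.

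Let $J_1,J_2,\dots$ be the jumps of $L$ in $(-T,T]$, ordered by decreasing modulus, and let $S_1,S_2,\dots$ be their times. Put
$$M_u=L_u-L_{-T}-\sum_{i\le m}J_i\mathbf 1_{\{S_i\le u\}},\qquad R=1+\sup_{|u|\le T}|M_u|,\qquad P_i=\Big|\frac{J_i}{J_{m+1}}\Big|^\alpha.\tag{4.4}$$
Let $y^*$ be the spline with $\xi=e^{AT}X_{-T}$, knots $S_1,\dots,S_m$ and weights $J_1,\dots,J_m$. Integration by parts yields
$$Y_u-y^*(u)=g(0)M_u+\int_{-T}^ug'(u-s)M_s\,ds.\tag{4.5}$$
Hence $|Y-y^*|\le CR$ on $[-T,T]$.

The spline $\widehat y-y^*$ has $2m\le p$ knots and satisfies $\|\widehat y-y^*\|_\Delta\le\varepsilon:=CR$. Since $|J_{m+1}|\le2R$, we may assume $\varepsilon\ge|J_{m+1}|$. In Proposition 4.1 we bound the contribution of the knots of $\widehat y$ by $m$, which gives
$$N(v)\le m+B(v),\qquad B(v)=\#\big\{i\le m:\ \log P_i+\theta\log(T_1/|S_i-t|)>v\big\}.$$

Suppose that a number $\beta>0$ satisfies
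$$\gamma_\theta(m+b)\le b/\beta\qquad\text{for all integers }b\ge0.\tag{4.6}$$
Integrating $B(v)$ then gives
$$|\widehat y(t)-Y_t|\le CR\prod_{i\le m}\Big(P_i\,\frac{T_1^\theta}{|S_i-t|^\theta}\Big)^{1/\beta}.\tag{4.7}$$

The condition $q<p/2$ means that $r\ge m$. Thus $\gamma_0(m+b)=0$ for $b\le1$, and for $b\ge2$,
$$\gamma_0(m+b)\le\frac{b-1}{(m+b-1)\alpha}\le\frac b{(m+2)\alpha}.$$
So (4.6) holds with $\theta=0$ and $\beta=(m+2)\alpha$. The product in (4.7), which we call $Q$, then does not depend on $t$. By Lemma A.3, $Q$ is independent of $R$ and $\mathbb EQ^{(m+1)\alpha}=(m+2)^m$. Conditioning on $Q$ and using the tail bound of that lemma, we obtain
$$\mathbb P(CRQ>x)\le Cx^{-(m+1)\alpha}\,\mathbb EQ^{(m+1)\alpha}.\qquad∎$$

**Corollary 4.3.** *Let $p\ge2$ and $q<p/2$. Define $\widehat Y$ by applying the shifted spline fit on each sampling interval. Then*
$$\sup_{0\le t\le n\Delta}|\widehat Y_t-Y_t|=O_{\mathbb P}\big(n^{1/((m+1)\alpha)}\big),$$
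*and no sequence of interpolators achieves $o_{\mathbb P}$ of this rate.*

*Proof.* The first claim follows from Theorem 4.2, stationarity and a union bound. The second follows from Theorem 3.1 with $x=n^{1/((m+1)\alpha)}$. ∎

For comparison, the largest jump of $L$ in $[0,n\Delta]$ is of order $n^{1/\alpha}$.

### 4.2 Interpolation for general orders

**Theorem 4.4.** *Let $p\ge2$ and $t\in(0,\Delta)$. Then*
$$\kappa(t)>\alpha\qquad\text{and}\qquad\overline\kappa-\alpha/2\le\kappa(t)\le\overline\kappa.$$
*Moreover, $\kappa(t)=\overline\kappa$ in each of the following cases:*

- *(i) $q<p/2$, or $q=p/2$ and $\alpha\le1$;*
- *(ii) $\alpha\ge1/2$ and $\overline\kappa\le(p+1)\alpha/2$, where the latter always holds for odd $p$;*
- *(iii) $p\le3$;*
- *(iv) $\kappa_*\le(p-1)\alpha/2$.*

*Proof.* Theorem 3.1 gives $\kappa(t)\le\overline\kappa$. It remains to prove the lower bounds.

**Step 1: Case (i).** For $q<p/2$, use Theorem 4.2. For $q=p/2$ we have $r=m-1$, so (4.6) holds with $\theta=1$ and $\beta=1+m\alpha$. By Lemma A.3, the product in (4.7) is independent of $R$ and has all moments of order less than $\beta$. Hence
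$$\kappa(t)\ge\min\{(m+1)\alpha,\ 1+m\alpha\}\qquad\text{if }q=p/2.\tag{4.8}$$
This proves (i).

**Step 2: Two paths with the same observations.** Let $\mathbf Y=(Y_{k\Delta})_{|k|\le k_0}$, and let $\widetilde Y_t$ be a conditional median of $Y_t$ given $\mathbf Y$. Given $\mathbf Y$, take a conditionally independent copy of $\big(X_{-T},(L_u-L_{-T})_{|u|\le T}\big)$, and mark it by primes. The resulting path $Y'$ agrees with $Y$ at the grid points in $[-T,T]$. The symmetrisation inequality gives
$$\mathbb P(|Y_t-\widetilde Y_t|>x)\le2\,\mathbb P(|Y_t-Y'_t|>x).\tag{4.9}$$

Call a jump in $(-T,T]$ *large* if its modulus exceeds one. Put
$$K=\prod\frac{|J|^\alpha\,T_1}{|S-t|},$$
where the product runs over the times $S$ and sizes $J$ of the large jumps of $L$. Define $K'$ in the same way. Each factor is at least one. The exponential formula for Poisson random measures shows that
$$\mathbb EK^\beta=\mathbb E(K')^\beta<\infty\qquad\text{for }0<\beta<1.\tag{4.10}$$

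List the large jumps of $L$ and $L'$ together, by decreasing modulus. Keep the first $p$, or all of them if there are fewer. Let $\rho$ be the modulus of the $(p+1)$-th, with $\rho=1$ if it does not exist. Let $y$ be the spline with $\xi=e^{AT}(X_{-T}-X'_{-T})$ whose knots and weights are given by the kept jumps, with reversed signs for those of $L'$. As in (4.5),
$$\sup_{|u|\le T}|Y_u-Y'_u-y(u)|\le\varepsilon:=C\rho\,\Xi.$$
Here $\Xi$ is the sum of one, the total number of large jumps, and the supremum norms of the two small-jump parts. It has moments of all orders. In particular $\|y\|_\Delta\le\varepsilon$, and we may assume $\varepsilon\ge\rho$.

For $v\ge0$, let $N_1(v)$ and $N_2(v)$ count the kept jumps of $L$ and $L'$, respectively, for which
$$\alpha\log(|J|/\rho)+\log(T_1/|S-t|)>v.$$
For $v_0:=-\alpha\log\rho\le v<0$, let them count the jumps of $L$ and $L'$ among the first $p+1$ in the list. Both functions are non-increasing, and
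$$\int_{v_0}^\infty N_1(v)\,dv\le\log K,\qquad\int_{v_0}^\infty N_2(v)\,dv\le\log K'.$$

Put $\overline\gamma(n)=\gamma_1(n)$ for $n\le p$ and $\overline\gamma(p+1)=1/\alpha$. Proposition 4.1 with $\theta=1$ yields
$$|Y_t-Y'_t|\le C\,\Xi\exp\Big(\int_{v_0}^\infty\overline\gamma\big(N_1(v)+N_2(v)\big)\,dv\Big),$$
where the integral over $[v_0,0)$ accounts for the factor $\rho$.

Let $\kappa_0>0$ be a constant. Suppose there are $\mu_1,\mu_2\ge0$, possibly random, with $\mu_1+\mu_2=1/\kappa_0$ and
$$\overline\gamma\big(N_1(v)+N_2(v)\big)\le\mu_1N_1(v)+\mu_2N_2(v)\qquad\text{for all }v\geq v_0.\tag{4.11}$$
Then $|Y_t-Y'_t|\le C\,\Xi\max\{K,K'\}^{1/\kappa_0}$. By (4.9), (4.10) and Hölder's inequality, it follows that $\kappa(t)\ge\kappa_0$.

**Step 3: Equal weights.** We have $\varphi(n)=n/(2\gamma_1(n))$. Taking $\mu_1=\mu_2$ in (4.11) therefore gives
$$\kappa(t)\ge\min\Big\{\frac{(p+1)\alpha}2,\ \min_{n\ge r+2}\varphi(n)\Big\}.\tag{4.12}$$
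By (2.1), the right-hand side exceeds $\alpha$ and is at least $\overline\kappa-\alpha/2$. By (2.2), it equals $\overline\kappa$ in case (ii).

For (iii), two situations are not covered by (i) and (ii). If $(p,q)=(2,1)$, the claim follows from (4.8) and $\kappa_*\le\varphi(2)=1+\alpha$. If $(p,q)=(3,2)$ and $\alpha<1/2$, then $\varphi(2)=1+\alpha$, $\varphi(3)=\frac34+\frac32\alpha$ and all later values exceed $2\alpha$. So (4.12) gives $\kappa(t)\ge2\alpha=\overline\kappa$.

**Step 4: Case (iv).** By (4.12), we may assume that $\varphi(n_0)<\kappa_*$ for some $n_0\geq r+2$. Then $n_0$ is odd and at least three. The function
$$\gamma(n)=\frac{n-1-r}{1+(n-1)\alpha}=\frac1\alpha-\frac{r+1/\alpha}{1+(n-1)\alpha},\qquad n\ge1,$$
is strictly increasing and concave. Put $f(n)=\gamma(n)-n/(2\kappa_*)$ and $\eta=f(n_0)>0$. Since $f(n_0\pm1)\le0$, concavity gives
$$\overline\gamma(n)\le\frac n{2\kappa_*}+\eta\,(1-|n-n_0|)\tag{4.13}$$
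for $r+2\le n\le p$. Also, $\mu_\pm=1/(2\kappa_*)\pm\eta$ satisfy
$$\mu_+>\mu_-\ge\gamma(n_0+1)-\gamma(n_0)>0.$$

We claim that (4.13) holds for $n=p+1$ too. The expression $2\kappa_*(n-1-r)-n(1+(n-1)\alpha)$ has the sign of $f(n)$, so it increases from $n_0-1$ to $n_0$. This means that $2\kappa_*>1+2(n_0-1)\alpha$. With $2\kappa_*\le(p-1)\alpha$ we obtain $p+1-n_0>n_0+1/\alpha$. Hence
$$\frac1\alpha-\gamma(n_0)=\Big(n_0+\frac1\alpha\Big)\big(\gamma(n_0+1)-\gamma(n_0)\big)\le(p+1-n_0)\mu_-,$$
which is the claim.

Since $N_1$ and $N_2$ are non-increasing, all pairs $(N_1(v),N_2(v))$ lie on one increasing lattice path $(i_n,j_n)_{0\le n\le p+1}$ with $i_n+j_n=n$. As $n_0$ is odd, $i_{n_0}\ne j_{n_0}$. Suppose that $i_{n_0}>j_{n_0}$; otherwise exchange the coordinates. Then $i_n-j_n\ge1-|n-n_0|$, and (4.13) gives
$$\overline\gamma(n)\le\frac n{2\kappa_*}+\eta(i_n-j_n)=\mu_+i_n+\mu_-j_n\qquad(r+2\le n\le p+1).$$
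For $n\le r+1$ this inequality holds because $\overline\gamma(n)=0$. Thus (4.11) is satisfied with $\kappa_0=\kappa_*$. ∎

**Corollary 4.5.** *Let $t\in(0,\Delta)$.*

- *(i) For $\alpha>1$, an interpolator with finite mean square error exists if and only if $p\ge2$.*
- *(ii) For $q=p-1\ge1$, it exists if and only if $\alpha>1$.*
- *(iii) For $q<p/2$, it exists if and only if $(\lfloor p/2\rfloor+1)\alpha>2$.*

*Proof.* Let $\alpha>1$. For $p=2$, Theorem 4.4(iii) gives $\kappa(t)\ge1+\alpha>2$. For $p\ge3$, the same bound follows from (4.12) and (2.2). Sufficiency in (iii) is Theorem 4.2. In all the excluded cases $\overline\kappa\le2$, so Theorem 3.1 applies. ∎

**Example 4.6.** Fasen-Hartmann and Mayer (2020) demonstrate the inconsistency of the Whittle estimator with two $3/2$-stable models, both with real autoregressive zeros. For their CARMA$(2,0)$ process, the optimal interpolation error has a tail of exact order $x^{-3}$. For their CARMA$(2,1)$ process, which comes from García et al. (2011), the optimal index is $5/2$. Both processes can be interpolated with finite mean square error, while every linear method has index $3/2$.

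The table lists $\kappa(t)$ for $\alpha=3/2$ and all orders $p\le5$.

| | $q=0$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ |
|---|---|---|---|---|---|
| $p=1$ | 1.5 | | | | |
| $p=2$ | 3 | 2.5 | | | |
| $p=3$ | 3 | 3 | 2.5 | | |
| $p=4$ | 4.5 | 4.5 | in $[4,\,4.5]$ | 2.5 | |
| $p=5$ | 4.5 | 4.5 | 4.5 | 4.5 | 2.5 |

**Example 4.7.** For CAR$(p)$ processes the optimal index grows without bound in $p$. For CARMA$(p,p-1)$ processes it saturates. By Theorem 4.4(iv), for each $\alpha$ and all sufficiently large $p$,
$$\kappa(t)=\min_{k\ge1}\Big\{k\alpha+\frac k{2k-1}\Big\}.$$
The minimiser is the number of clustered jumps in the proof of Theorem 3.1. It changes from $k$ to $k+1$ as $\alpha$ decreases through $1/(4k^2-1)$.

## 5 Conclusion

For $p\ge2$, the observations of a stable CARMA process depend on the positions of the large jumps within the sampling intervals. This dependence spoils the Whittle estimator, but it allows nonlinear interpolators to locate the largest jumps and remove their effect. Under Assumption A, the error can have a larger tail index than the process if and only if $p\ge2$. For $q<p/2$ we have determined its optimal tail, and the optimal rate of uniform path recovery, up to constants.

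Outside the cases listed in Theorem 4.4 we have located the optimal index only within an interval of length at most $\alpha/2$, and we do not claim that it always equals $\overline\kappa$. The first open cases have $p=4$. We also do not know whether (A3) can be relaxed to $\Delta|\Im\lambda|<\pi$, and we have not studied the effect of estimating the parameters.

## Appendix A Auxiliary results on splines and trimmed Lévy processes

**Lemma A.1.** *Let $y$ be a spline (4.1) with at most $p$ knots and $\|y\|_\Delta\le\varepsilon$, and let $t\in[0,\Delta]$. There is a set $I$ of indices such that*
$$\Big|y(t)-\sum_{i\in I}w_ig(t-s_i)\Big|\le C\varepsilon,\qquad\Big|\sum_{i\in I}w_is_i^j\Big|\le C\varepsilon\quad(0\le j<p).$$

*Proof.* We first show that $\xi\mapsto(c^\top e^{Ak\Delta}\xi)_{0\le k<p}$ is injective. By (A3), $A\Delta$ is the principal logarithm of $e^{A\Delta}$, and hence a polynomial in $e^{A\Delta}$. By the Cayley–Hamilton theorem, the kernel of the map in $\mathbb C^p$ is invariant under $e^{A\Delta}$, and so under $A$. If it were non-trivial, it would contain an eigenvector $(1,\lambda,\dots,\lambda^{p-1})^\top$. Then $a(\lambda)=c(\lambda)=0$, contradicting (A2).

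Write $y(u)=c^\top e^{Au}\xi(u)$ with $\xi(u)=\xi+\sum_{s_i\le u}w_i\psi(s_i)$. The knots divide $(-T,T)$ into open gaps. Call a gap *long* if its length exceeds $p\Delta$. A long gap contains $p$ consecutive grid points, so the constant value of $\xi(u)$ on it has norm at most $C\varepsilon$. If $t$ lies in a long gap, take $I=\emptyset$.

Otherwise, the choice of $T$ ensures that there are long gaps on both sides of $t$. Let $I$ index the knots between the nearest long gap on the left and the nearest on the right. The bounds for $\xi(u)$ on these two gaps give the first assertion, and also
$$\Big|\sum_{i\in I}w_i\psi(s_i)\Big|\le C\varepsilon.\tag{A.1}$$
These knots lie in an interval of length $\Lambda=p(p-1)\Delta$.

On any interval of length $\Lambda$, a non-zero solution of $a(-\mathrm D)f=0$ has at most $p-1$ zeros, counted with multiplicity. This classical fact follows from Rolle's theorem. Indeed, the real irreducible factors of $a(-\mathrm D)$ can be written as
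$$\mathrm D-\lambda=e^{\lambda s}\,\mathrm D\,e^{-\lambda s},\qquad(\mathrm D-\lambda)^2+\omega^2=e^{\lambda s}\chi^{-1}\,\mathrm D\,\chi^2\,\mathrm D\,\chi^{-1}e^{-\lambda s}.$$
Here $\chi(s)=\cos(\omega(s-s_0))$, with $s_0$ the midpoint of the interval, and $\chi>0$ there by (A3).

Let $\mathsf M(z)$ be the matrix with rows $[z_1,\dots,z_i]\psi^\top$, $1\le i\le p$, extended continuously to coinciding points. By the bound on the zeros, it is invertible on the compact set of all $z\in[-T,T]^p$ of diameter at most $\Lambda$. Its inverse is therefore uniformly bounded there.

Complete the distinct knots in $I$ to such a vector $z$. The divided differences of $s^j$ are bounded. Hence there is $b_j\in\mathbb R^p$ with $|b_j|\le C$ and $b_j^\top\psi(s_i)=s_i^j$ for $i\in I$. The second assertion now follows from (A.1). ∎

Part (i) of the next lemma is a special case of the conformal decomposition of Rockafellar (1969).

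**Lemma A.2.**

- *(i) Let $\nu$ be a signed measure on $n$ points that annihilates the polynomials of degree less than $p$. Then $\nu$ is a sum of at most $n$ measures of the form $\nu_l=\beta[z_1,\dots,z_{p+1}]$, with $|\nu_l(\{z\})|\le|\nu(\{z\})|$ for all $z$.*
- *(ii) Let $t\in[0,\Delta]$, $h(s)=g(t-s)$ and $n\le p+1$. Let $z_1,\dots,z_n$ be distinct points such that $d_i=|z_i-t|/T_1\in(0,1]$ is non-decreasing. Then*
$$|[z_1,\dots,z_n]h|\le C\prod_{j=r+2}^nd_j^{-1}.$$

*Proof.* (i) Assume $\nu\ne0$. Consider the non-zero annihilating measures whose non-zero masses have the same signs as the corresponding masses of $\nu$. Choose one with minimal support. It has at least $p+1$ points. If it had more, we could add a multiple of a divided difference on $p+1$ of them until a first mass vanishes, contradicting minimality. So it is a multiple of a divided difference on $p+1$ points.

Subtract from $\nu$ the largest positive multiple of this measure that reverses no sign. This removes a point from the support, and the claim follows by induction.

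(ii) The function $h$ has bounded weak derivatives up to order $r$, which settles $n\le r+1$. If all points lie on one side of $t$, the divided difference is bounded, because $h$ has bounded derivatives of every order there.

Otherwise, the leftmost and rightmost points are at least $T_1d_n$ apart. Apply the recursion for divided differences to these two points. Deleting a point does not decrease any of the first $n-1$ ordered distances, so induction on $n$ completes the proof. ∎

**Lemma A.3.** *In the notation of (4.4),*
$$\mathbb P(R>x)\le Cx^{-(m+1)\alpha},\qquad x>0.$$
*After a uniform random permutation, the pairs $(S_i,1/P_i)$, $i\le m$, are iid uniform on $(-T,T)\times(0,1)$ and independent of $R$.*

*Proof.* The variables $|J_i|^{-\alpha}$ are the arrival times of a homogeneous Poisson process. The times $S_i$ and the signs of the jumps are independent uniform marks. Therefore $1/P_1,\dots,1/P_m$ are uniform order statistics. Together with $S_1,\dots,S_m$, they are independent of $(S_i,J_i)_{i>m}$, which determine $M$. This gives the second claim. It also shows that $\rho=|J_{m+1}|$ satisfies $\mathbb P(\rho>x)\le Cx^{-(m+1)\alpha}$.

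Given $\rho$, the process $M$ consists of one jump of modulus $\rho$ and a symmetric Lévy process whose Lévy measure is that of $L$ restricted to $(-\rho,\rho)$. After division by $1+\rho$, the latter has jumps bounded by one and variance at most $C\rho^{2-\alpha}(1+\rho)^{-2}\le C$. Each of its cumulants is thus bounded uniformly in $\rho$. Doob's inequality gives
$$\mathbb E(R^{2m+2}\mid\rho)\le C(1+\rho)^{2m+2}.$$
Since $2m+2>(m+1)\alpha$, we conclude that
$$\mathbb P(R>x)\le\mathbb E\min\big\{1,\ C(1+\rho)^{2m+2}x^{-2m-2}\big\}\le Cx^{-(m+1)\alpha}.\qquad∎$$
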